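# The number of cutting planes needed to globally solve k-means problems on sampled data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The k-means problem can be written as a concave minimization over a low dimensional polytope and solved globally with cutting planes. We ask how many cuts are needed when the $n$ data points are sampled from a bounded density with bounded support in $\mathbb R^d$. The answer is governed by the number $m$ of flat directions of the population objective at its minimizers, and we show that $m\le (k-1)d$ for every such density. The algorithm of Ryner, Kronqvist and Karlsson reaches the gap $\epsilon$ in $O(\min\{\epsilon^{-m/2},n^{m/4}\}\log(2/\epsilon))$ expected iterations, and a variant proves exact optimality with $O(n^{m/4}\log n)$ cuts. Conversely, if the population minimizers contain an $m$-dimensional manifold and satisfy a rigidity condition, then every choice of valid cuts needs $\Omega(\min\{\epsilon^{-m/2},n^{m/4}\})$ of them. The worst exponent of $n$ is exactly $d/4$ for two clusters, and it is $(1-O(d^{-1/2}))(k-1)d/4$ uniformly in $k$.

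## 1 Introduction

### 1.1 Background

Given $x_1,\dots,x_n\in\mathbb R^d$, the k-means problem asks for centroids $Y=(y_1,\dots,y_k)$ that minimize

$$G_n(Y)=\frac1n\sum_{i=1}^n\min_j\|x_i-y_j\|^2 .$$

Ryner, Kronqvist and Karlsson [1] represent a clustering by the sizes and coordinate sums of its clusters. These vectors span a polytope $\mathcal F$ whose dimension is bounded independently of $n$, and on which the objective is concave. Their algorithm adds inequalities that are valid for $\mathcal F$ until the resulting lower bound meets the best clustering found. The final list of cuts is thus a proof of optimality.

It is shown in [1] that the gap tends to zero, but no rate is given. In the experiments there, the iteration count changes little when $n$ grows a hundredfold, while it rises sharply when the clusters overlap. This suggests the question studied here: *how long must a cutting plane proof of optimality be for a random sample, and which property of the distribution decides its length?*

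### 1.2 Contributions

Fix $k\ge2$, $d\ge1$ and a bounded density with bounded support. For a tolerance $\epsilon\in[0,1]$, put

$$\Lambda=\min\{\epsilon^{-1/2},\,n^{1/4}\}.$$

Our results are the following.

- We define the degeneracy $m$ of the density. It is at most the largest nullity of the population Hessian at a minimizer, when that Hessian is continuous. It is always at most $(k-1)d$ (Proposition 2.2).
- We prove that the algorithm of [1] stops after $O(\Lambda^m\log(2/\epsilon))$ expected iterations (Theorem 3.1). Accuracy beyond the sampling error $n^{-1/2}$ therefore costs only a logarithmic factor in this bound.
- With $2kd$ additional cuts per iteration, we obtain zero gap after $O(n^{m/4}\log n)$ iterations, with any prescribed probability below one (Theorem 3.4).
- We prove the lower bound $\Omega(\Lambda^m)$ when there is an $m$-dimensional manifold of rigid minimizers (Theorem 4.1). It allows arbitrary valid cuts, symmetry breaking, branching and integer constraints.
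- We construct densities with such a manifold of dimension $d$ for $k=2$, and of dimension at least $(k-1)(d-\sqrt{2d}-4)$ for every $k$ (Propositions 5.1 and 5.2).

### 1.3 Related work

The classical exact algorithm of Inaba, Katoh and Imai [2] enumerates Voronoi partitions in time $O(n^{kd+1})$. Bai, Fomin and Xu [3] lower the exponent in the plane for large $k$. They also give evidence that an exponent of order $kd$ is needed in the worst case for $d\ge3$. Hwang, Onn and Rothblum [4] show that $\mathcal F$ has $O(n^{(d+1)\binom k2})$ vertices, a fact that we use. Semidefinite relaxations certify optimality for well separated planted clusters [5, 6]. We make no separation assumption.

General bounds on the number of cuts grow as a power of $1/\epsilon$. Dudley's theorem [7] approximates $\mathcal F$ within distance $\epsilon$ by $O(\epsilon^{-((k-1)d+k-2)/2})$ half spaces. Pirani [8] bounds the number of gradient cuts in difference of convex programming by $O(\epsilon^{-r/2})$, where $r$ is a curvature dimension, and proves sharpness for uniform approximation. On sampled data our exponent of $1/\epsilon$ is smaller than Dudley's for $k\ge3$. For every $k$, the power growth stops at $\epsilon=n^{-1/2}$. Our lower bound applies to the weaker task of certifying only the optimum.

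Several tools are borrowed. Counting iterates by packing layers of near optimal points is standard in Lipschitz optimization, see [9] and its references. That random linear terms isolate optima is a theme of smoothed analysis [10], and Ota [11] bounds the diameter of the near optimal set under Gaussian perturbations. We need its volume instead. The proof of our volume estimate is the integral maximum principle for the heat equation [12]. The estimate is also a dual form of an entropy bound known from entropic optimal transport [13]. The case $m=0$ includes Pollard's condition of a nonsingular Hessian [14].

### 1.4 Introduction to the analysis and structure of the paper

A cut generated at centroids whose cost is $t$ above the optimum keeps all later iterates at distance at least $\sqrt t$. Along a flat direction of the population objective, the sample objective varies by about $n^{-1/2}$. One therefore expects each cut to deal with a ball of radius $n^{-1/4}$, and $m$ flat directions to need $n^{m/4}$ cuts.

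The difficulty is to exclude that the sample objective is much flatter than this on small scales. For that we use the data points far from the cluster boundaries, which act on the objective as an exactly linear random term.

Section 2 describes the algorithm and the model. Sections 3 and 4 contain the upper and lower bounds, and Section 5 gives the examples.

## 2 Problem formulation and the algorithm

Let $\mu$ be a probability measure with a bounded density that vanishes outside a compact box $B\subset\mathbb R^d$. The points $x_1,\dots,x_n$, with $n\ge k$, are independent with law $\mu$, and $\mu_n$ is their empirical measure. We write $D=kd$. The letters $C$ and $c$ denote positive constants that may change between occurrences and depend only on $\mu$, $B$, $k$ and $d$.

### 2.1 The concave problem and the iterative scheme

Let $\mathcal X$ be the matrix with columns $(x_i,1)$. Let $\mathcal A$ be the set of matrices in $\{0,1\}^{n\times k}$ with unit row sums and no zero column. We normalize the polytope of [1] as

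$$\mathcal F=\operatorname{conv}\{\mathcal X\Gamma/n:\Gamma\in\mathcal A\}.$$

For a matrix $Z$ with columns $z_j=(w_j,p_j)\in\mathbb R^d\times(0,\infty)$, define

$$y_j(Z)=w_j/p_j,\qquad F(Z)=c_0-\sum_j\|w_j\|^2/p_j,\qquad c_0=\frac1n\sum_i\|x_i\|^2 .$$

The function $F$ is concave, and $\min_{\mathcal F}F$ equals $G_n^*:=\min G_n$ [1]. Its tangent planes are

$$\ell_Y(Z):=c_0+\sum_j\big(p_j\|y_j\|^2-2\langle y_j,w_j\rangle\big)=F(Z)+\sum_jp_j\|y_j-y_j(Z)\|^2. \tag{1}$$

Since $\ell_Y(\mathcal X\Gamma/n)=\frac1n\sum_{i,j}\Gamma_{ij}\|x_i-y_j\|^2$, we have $\min_{\mathcal F}\ell_Y\ge G_n(Y)$.

We study the algorithm of [1] with the fixed marginal and the centroid box from Sections 4.1 and 4.4 of that paper. Ties may be broken arbitrarily.

> **Algorithm 1.** Start from $P_1=\{Z: Z\mathbf 1=\mathcal X\mathbf 1/n,\ p_j\ge1/n,\ w_j\in p_jB\}$. For $r=1,2,\dots$:
>
> 1. Let $Z_r$ minimize $F$ over $P_r$. Set $L_r=F(Z_r)$ and $Y_r=Y(Z_r)$.
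> 2. Compute $b_r=\min_{\mathcal F}\ell_{Y_r}$ and a minimizing vertex $\hat Z_r$.
> 3. Set $U_r=\min_{s\le r}F(\hat Z_s)$ and $P_{r+1}=P_r\cap\{\ell_{Y_r}\ge b_r\}$.
> 4. Stop if $U_r-L_r<\epsilon$.

We denote the number of iterations by $N_\epsilon$. The upper bounds below remain true if further valid cuts are added at any time.

### 2.2 The population problem

Let $V_j(Y)$ be the Voronoi cells of $Y$, with ties given to the smallest index, and put

$$G(Y)=\int\min_j\|x-y_j\|^2d\mu,\qquad g(Y)_j=2\int_{V_j(Y)}(y_j-x)\,d\mu .$$

Define $g_n$ in the same way from $\mu_n$. We use the following standard facts [14, 15]. We have $g=\nabla G$ wherever the centroids are distinct. The set $\mathcal M$ of minimizers of $G$ is a nonempty compact subset of $B^k$. At a minimizer the centroids are distinct, and each is the mean of its cell, which has positive mass.

Let $K$ be the smallest number $K\ge1$ such that

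$$\Big\|\int_V(1,x,\|x\|^2)\,d(\mu_n-\mu)\Big\|\le K/\sqrt n$$

for every intersection $V$ of at most $k-1$ open or closed half spaces. The integrands form uniformly bounded VC-subgraph classes, so $\mathbb EK\le C$ [16, Theorems 2.6.7 and 2.14.1]. The bounded differences inequality then gives

$$\mathbb P(K\ge u)\le Ce^{-cu^2}. \tag{2}$$

On any fixed bounded set of centroids,

$$|G_n-G|+\|g_n-g\|\le CK/\sqrt n,\qquad\text{and hence}\qquad |G_n^*-\min G|\le CK/\sqrt n. \tag{3}$$

**Definition 2.1.** The *degeneracy* of $\mu$ is the least $m$ with the following property. For every $Y^*\in\mathcal M$ there are a neighbourhood $Q$ of $Y^*$, a subspace $E\subset\mathbb R^D$ of codimension $m$ and a constant $C$ such that

$$\|Y-Y'\|\le C\|g(Y)-g(Y')\|\qquad\text{for all }Y,Y'\in Q\text{ with }Y-Y'\in E. \tag{4}$$

**Proposition 2.2.** *The degeneracy is at most $(k-1)d$. If $G$ is $C^2$ near $\mathcal M$, it is also at most the largest nullity of $\nabla^2G$ on $\mathcal M$.*

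*Proof.* For the second statement, take $E$ orthogonal to the kernel of $\nabla^2G(Y^*)$ and use continuity of the Hessian.

For the first, let $E$ consist of the variations of the last centroid. Let $Y,Y'$ be near $Y^*$ and differ only in their last centroids $y,y'$. Put $\delta=\|y-y'\|$ and $\nu_j=(1_{V_j(Y)}-1_{V_j(Y')})\mu$. Then

$$g(Y)_j-g(Y')_j=2\int(y_j-x)\,d\nu_j\qquad(j<k),$$

$$g(Y)_k-g(Y')_k=2\mu(V_k(Y'))(y-y')-2\sum_{j<k}\int(y-x)\,d\nu_j .$$

For $j<k$, the measure $\nu_j$ is carried by points of $B$ within distance $C\delta$ of the bisector of $y_j$ and $y$. Its total variation is therefore at most $C\delta$. Reflection in this bisector maps $y_j$ to $y$ and moves these points by at most $C\delta$. If $O_j$ is the linear part of the reflection, then $y-x=O_j(y_j-x)+O(\delta)$ for such points. Hence

$$\Big\|\int(y-x)\,d\nu_j\Big\|\le\Big\|\int(y_j-x)\,d\nu_j\Big\|+C\delta^2 .$$

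It follows that $2\mu(V_k(Y'))\,\delta\le\sum_j\|g(Y)_j-g(Y')_j\|+C\delta^2$. In a small neighbourhood of $Y^*$ the mass is bounded below and the last term can be absorbed, which gives (4). ∎

## 3 Convergence rate

Our main upper bound is the following.

**Theorem 3.1.** *Let $m$ be the degeneracy of $\mu$. For all $n\ge k$ and $0<\epsilon\le1$,*

$$\mathbb E N_\epsilon\le C\Lambda^m\log(2/\epsilon)\le C\,n^{(k-1)d/4}\log(2/\epsilon).$$

The proof rests on two lemmas.

### 3.1 Separation of the iterates

Put $t_r=\max\{\epsilon,b_r-G_n^*\}$, and let $N(t)$ be the number of $r<N_\epsilon$ with $t/2<t_r\le t$. Let

$$S(t)=\{Y\in\mathbb R^D:G_n(Y)\le G_n^*+t\}.$$

**Lemma 3.2.**

(a) *If $r<s<N_\epsilon$, then $\|Y_r-Y_s\|^2\ge t_r$.*

(b) *We have $\|g_n\|\le2\sqrt t$ on $S(t)$. The balls of radius $\sqrt t/3$ around the points $Y_r$ counted by $N(t)$ are disjoint and contained in $S(2t)$.*

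(c) *$N(t)\le Cn^C$ for every $t$ and every sample.*

*Proof.* (a) The point $Z_s$ satisfies cut $r$, and its weights $p_j$ are at most one. By (1), $b_r\le L_s+\|Y_r-Y_s\|^2$. Now use $L_s\le G_n^*$ and $L_s\le U_s-\epsilon\le b_r-\epsilon$.

(b) Keeping the assignment fixed while moving the centroids gives

$$G_n(Y+H)\le G_n(Y)+\langle g_n(Y),H\rangle+\|H\|^2 .$$

For $Y\in S(t)$, the choice $H=-g_n(Y)/2$ yields $\|g_n(Y)\|\le2\sqrt t$. Consequently $G_n(Y+H)-G_n^*\le(\sqrt t+\|H\|)^2$ for all $H$. The counted points lie in $S(t)$ because $G_n(Y_r)\le b_r$, and they are $\sqrt{t/2}$-separated by (a). Both claims about the balls follow.

(c) For a counted point, (1) gives $\|Y_r-Y(\hat Z_r)\|^2\le n(b_r-F(\hat Z_r))\le nt$. By separation, each vertex of $\mathcal F$ occurs as $\hat Z_r$ at most $Cn^{D/2}$ times. There are $O(n^{(d+1)\binom k2})$ vertices [4]. ∎

### 3.2 Near minimizers under a linear perturbation

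The next lemma requires no convexity or smoothness. Its square root of a volume is the source of the exponent $1/4$.

**Lemma 3.3.** *Let $q\ge1$, let $f$ be a bounded Borel function on a compact set $Q\subset\mathbb R^q$, and let $t>0$. Denote by $S_\xi$ the set of $y\in Q$ at which $f(y)-\langle\xi,y\rangle$ is within $t$ of its infimum over $Q$. For every Borel set $T\subset Q$ and every nonnegative $h\in L^2(\mathbb R^q)$ with bounded support,*

$$\int\operatorname{vol}(S_\xi\cap T)\,h(\xi)\,d\xi\le3(2\pi t)^{q/2}\operatorname{vol}(T)^{1/2}\|h\|_2 .$$

*Proof.* Put $\alpha(y)=f(y)-\|y\|^2/2$ and $\omega(\xi)=\inf_{y\in Q}(\alpha(y)+\|y-\xi\|^2/2)$. Then $y\in S_\xi$ means that $\alpha(y)+\|y-\xi\|^2/2-\omega(\xi)\le t$. Define on $\mathbb R^q$

$$\varphi_0(y)=\max\Big\{\inf_Q\alpha,\ \sup_{\xi\in\operatorname{supp}h}\big(\omega(\xi)-\tfrac12\|y-\xi\|^2\big)\Big\},\qquad \varphi_s(\xi)=\inf_y\Big(\varphi_0(y)+\frac{\|y-\xi\|^2}{2s}\Big).$$

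The function $\varphi_0$ is bounded and Lipschitz. By the Hopf–Lax theorem [17, Section 3.3], $\varphi_s(\xi)$ is bounded and Lipschitz in $(s,\xi)$, and $\partial_s\varphi_s=-\|\nabla\varphi_s\|^2/2$ almost everywhere. Let

$$v_s(\xi)=(2\pi st)^{-q/2}\int_T\exp\Big(-\frac{\varphi_0(y)}t-\frac{\|y-\xi\|^2}{2st}\Big)dy .$$

We have $\varphi_0\le\alpha$ on $Q$ and $\varphi_1\ge\omega$ on $\operatorname{supp}h$. For $\xi\in\operatorname{supp}h$, every $y\in S_\xi$ therefore satisfies $\varphi_0(y)+\|y-\xi\|^2/2-\varphi_1(\xi)\le t$. Thus

$$\operatorname{vol}(S_\xi\cap T)\le3(2\pi t)^{q/2}e^{\varphi_1(\xi)/t}v_1(\xi). \tag{5}$$

The function $v_s$ solves $\partial_sv_s=\frac t2\Delta v_s$ and has Gaussian decay. Hence $J(s)=\int e^{2\varphi_s/t}v_s^2$ is locally Lipschitz for $s>0$. Integration by parts gives, for almost every $s$,

$$J'(s)=\int e^{2\varphi_s/t}\Big(t\,v_s\Delta v_s-\frac{v_s^2\|\nabla\varphi_s\|^2}t\Big)=-\frac1t\int e^{2\varphi_s/t}\,\|t\nabla v_s+v_s\nabla\varphi_s\|^2\le0 .$$

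As $s\to0$, we have $v_s\to e^{-\varphi_0/t}1_T$ in $L^2$ and $\varphi_s\to\varphi_0$ uniformly. Therefore $J(1)\le\operatorname{vol}(T)$. Multiply (5) by $h$, integrate, and apply the Cauchy–Schwarz inequality. ∎

### 3.3 Proof of Theorem 3.1

The numbers $t_r$ lie in $[\epsilon,C]$, so $N_\epsilon\le1+\sum_iN(2^i\epsilon)$ with $O(\log(2/\epsilon))$ terms. For any constant $t_0>0$ and $t>t_0$, separation inside $B^k$ gives $N(t)\le C$. It therefore suffices to prove, for some $t_0\le 1$, that

$$\mathbb EN(t)\le C\min\{t^{-m/2},n^{m/4}\}\qquad(t\le t_0). \tag{6}$$

**Step 1: localization.** For $Y^*\in\mathcal M$ define the *cores*

$$W_j=\{x:\|x-y_j^*\|^2+\gamma\le\|x-y_l^*\|^2\text{ for all }l\ne j\},$$

with $\gamma>0$ so small that every core has positive mass. Choose a closed ball $Q$ around $Y^*$ on which (4) holds, the centroids are distinct, and $W_j\cap B\subset V_j(Y)$ for all $j$.

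Finitely many of the concentric open balls of half the radius cover $\mathcal M$. By compactness they also cover $\{Y\in B^k:G(Y)\le\min G+c\}$.

Let $\mathcal G$ be the event that $K\le c\sqrt n$ and that each of the finitely many cores contains at least $cn$ data points. For small $c$, (2) and Hoeffding's inequality show that its complement has exponentially small probability. By Lemma 3.2(c), the complement contributes $O(1)$ to (6).

If $c$ and $t_0$ are small, then on $\mathcal G$ the half-size balls cover $S(t_0)\cap B^k$, by (3). Lemma 3.2(b) gives

$$N(t)\le Ct^{-D/2}\sum_Q\operatorname{vol}(S(2t)\cap Q)\qquad\text{on }\mathcal G. \tag{7}$$

Fix one ball $Q$, with its subspace $E$, and write $S=S(2t)\cap Q$. Split $\mathcal G$ into the events $\mathcal G_u=\mathcal G\cap\{u\le K<2u\}$ for $u=1,2,4,\dots$. By Lemma 3.2(b) and (3),

$$\|g(Y)\|\le C(\sqrt t+u/\sqrt n)\qquad\text{for }Y\in S,\text{ on }\mathcal G_u. \tag{8}$$

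**Step 2: the random linear term.** Let the $\sigma$-field $\mathcal H$ record which data points lie in which core, together with the positions of all other data points. For $Y\in Q$,

$$G_n(Y)=f(Y)-\langle\xi,Y\rangle+(\text{a term independent of }Y),\qquad \xi_j=\frac2n\sum_{x_i\in W_j}x_i,$$

where $f$ is continuous and determined by $\mathcal H$.

Given $\mathcal H$, the core points are independent, with law $\mu(\cdot\mid W_j)$ in core $j$. By the local limit theorem [18, Theorem 19.1], a sum of $\nu$ independent copies of a bounded random vector in $\mathbb R^d$ with bounded density has density $O(\nu^{-d/2})$. If every core contains at least $cn$ points, the conditional density of $\xi$ is thus at most $Cn^{D/2}$.

Let $h$ be the density of the measure $\mathbb P(\{\xi\in\cdot\}\cap\mathcal G_u\mid\mathcal H)$. Then $h\le Cn^{D/2}$ and $\int h=\mathbb P(\mathcal G_u\mid\mathcal H)$, so Jensen's inequality gives

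$$\mathbb E\|h\|_2\le Cn^{D/4}\,\mathbb P(\mathcal G_u)^{1/2}. \tag{9}$$

Each core is an intersection of $k-1$ half spaces. By the definition of $K$, the function $h$ is therefore supported in a ball of radius $Cu/\sqrt n$.

**Step 3: the case $t\le1/n$.** By (8), on $\mathcal G_u$ the set $S$ is contained in the deterministic set

$$T=\{Y\in Q:\|g(Y)\|\le Cu/\sqrt n\}.$$

By (4), the sections of $T$ parallel to $E$ have diameter at most $Cu/\sqrt n$. Hence $\operatorname{vol}(T)\le C(u/\sqrt n)^{D-m}$.

Every point of $S$ minimizes $f-\langle\xi,\cdot\rangle$ over $Q$ to within $2t$. Apply Lemma 3.3 conditionally on $\mathcal H$, and then (9):

$$\mathbb E[1_{\mathcal G_u}\operatorname{vol}S]\le Ct^{D/2}(u/\sqrt n)^{(D-m)/2}\,n^{D/4}\,\mathbb P(\mathcal G_u)^{1/2}\le Ct^{D/2}n^{m/4}u^D\,\mathbb P(\mathcal G_u)^{1/2}.$$

**Step 4: the case $t>1/n$.** Let $\Pi$ be the orthogonal projection onto $E^\perp$. By (8) and (4), the sections of $S$ parallel to $E$ have diameter at most $Cu\sqrt t$ on $\mathcal G_u$. Thus

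$$\operatorname{vol}S\le C(u\sqrt t)^{D-m}\operatorname{vol}_m(\Pi S). \tag{10}$$

Trivially $\operatorname{vol}_m(\Pi S)\le C$. For $m\ge1$ we also need a second bound. Write $\xi=\xi'+\xi''$ with $\xi'\in E^\perp$ and $\xi''\in E$. For fixed $\xi''$, put

$$\tilde f(y)=\min\{f(Y)-\langle\xi'',Y\rangle:Y\in Q,\ \Pi Y=y\}.$$

Every point of $\Pi S$ minimizes $\tilde f-\langle\xi',\cdot\rangle$ over $\Pi Q$ to within $2t$. Lemma 3.3 in dimension $m$, with $T=\Pi Q$, gives

$$\mathbb E[1_{\mathcal G_u}\operatorname{vol}_m(\Pi S)\mid\mathcal H]\le Ct^{m/2}\int_E\|h(\cdot+\xi'')\|_{L^2(E^\perp)}\,d\xi''\le Ct^{m/2}(u/\sqrt n)^{(D-m)/2}\|h\|_2 .$$

The last inequality is Cauchy–Schwarz on the support of $h$. By (9), the expectation of the right side is at most $Ct^{m/2}n^{m/4}u^D\,\mathbb P(\mathcal G_u)^{1/2}$.

**Step 5: summation.** Insert the two bounds of Step 4 into (10). Together with Step 3 this gives, for all $t\le t_0$,

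$$\mathbb E[1_{\mathcal G_u}\operatorname{vol}S]\le Ct^{D/2}\min\{t^{-m/2},n^{m/4}\}\,u^{2D}\,\mathbb P(K\ge u)^{1/2}.$$

By (2), the sum of $u^{2D}\mathbb P(K\ge u)^{1/2}$ over $u$ is bounded. Now (7) yields (6). ∎

### 3.4 Tight constraints and exact optimality

Section 4.7 of [1] proposes surrounding a local optimum by tight constraints. We use the following explicit version of that idea. Put $\rho=n^{-2}$. In iteration $r$, also add the cuts $\ell_Y\ge\min_{\mathcal F}\ell_Y$ for the $2D$ points $Y=Y(\hat Z_r)\pm\rho e$, where $e$ runs through the coordinate vectors of $\mathbb R^D$. Stop when $L_r=U_r$.

**Theorem 3.4.** *Let $m$ be the degeneracy of $\mu$, and let $0<\delta<1$. For all large $n$, with probability at least $1-\delta$, this variant stops with zero gap within $C\delta^{-1}n^{m/4}\log n$ iterations.*

*Proof.* We show that on $\mathcal G$, Lemma 3.2(a) holds with $t_r=\max\{n^{-6},b_r-G_n^*\}$. The estimates on $\mathcal G$ in Section 3.3 then apply with $\epsilon=n^{-6}$, and Markov's inequality finishes the proof.

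Only the case $b_r-G_n^*<n^{-6}$ is new. Write $\hat Z=\hat Z_r$, with weights $\hat p_j$ and centroids $\hat Y$. By (1), $\|Y_r-\hat Y\|^2\le n^{-5}$. Since $\hat Y\in S(n^{-6})\cap B^k$, it lies in one of the balls $Q$. Its centroids are therefore at mutual distance at least $c$.

The vertex $\hat Z$ comes from a clustering. Move a point $x_i$ from its cluster $j$ to another cluster $l$, and update centroid $l$. The cost cannot fall by more than $n^{-6}$, so

$$\|x_i-\hat y_j\|^2\le(1-1/n)\|x_i-\hat y_l\|^2+n^{-5}.$$

As the centroids are separated, this implies $\|x_i-\hat y_l\|^2-\|x_i-\hat y_j\|^2\ge c/n$. For large $n$, the clustering is therefore the Voronoi partition of every $\hat Y\pm\rho e$.

If $e$ moves centroid $j$, the added cut reads $\ell_{\hat Y\pm\rho e}(Z)\ge F(\hat Z)+\hat p_j\rho^2$. Put $H=Y(Z)-\hat Y$. Choosing the best coordinate and sign, and using (1), we get for every $Z\in P_{r+1}$ and every $j$

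$$F(Z)-F(\hat Z)\ge(\hat p_j-p_j)\rho^2+\frac{2\rho}{\sqrt d}\,p_j\|H_j\|-\sum_lp_l\|H_l\|^2 .$$

Averaging over $j$ removes the first term on the right. Hence $F(Z)\ge F(\hat Z)$ whenever $\|H\|\le2\rho/(k\sqrt d)$.

A later iteration $s$ that does not stop has $F(Z_s)<F(\hat Z)$. Thus $\|Y_s-Y_r\|\ge cn^{-2}-n^{-5/2}\ge n^{-3}$ for large $n$, as required. ∎

## 4 Limits of accelerating methods

Section 4 of [1] introduces several devices for reducing the number of cuts. We now give a lower bound that covers all of them.

An *$\epsilon$-certificate* is a family of linear inequalities, valid for $\mathcal F$, with the following property. Whenever

$$Z\mathbf 1=\mathcal X\mathbf 1/n,\qquad np_j\in\{1,2,\dots\}\text{ for all }j,\qquad F(Z)<G_n^*-\epsilon,$$

some column permutation of $Z$ violates one of the inequalities. Let $N_\epsilon^*$ be the least size of an $\epsilon$-certificate. Algorithm 1 shows that $N_\epsilon^*\le N_\epsilon+2D$.

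Column permutations account for symmetry breaking, and integral cluster sizes account for the integer constraints. If branching is used, the valid cuts from all branches together form a certificate.

We identify a column $a_j$ of a cut $\langle A,Z\rangle\ge b$ with the affine function $a_j(x)=\langle a_j,(x,1)\rangle$. A minimizer $Y\in\mathcal M$ is called *rigid* if any affine functions satisfying

$$a_j=\min_la_l\quad\mu\text{-almost everywhere on }V_j(Y),\qquad j=1,\dots,k,$$

are either all equal or pairwise distinct. In words, a nontrivial tight cut cannot ignore the boundary between two clusters. For $k=2$ every minimizer is rigid.

**Theorem 4.1.** *Suppose that $\mathcal M$ contains an $m$-dimensional $C^1$ submanifold of rigid minimizers. Then, for all $n\ge k$ and $0\le\epsilon\le1$,*

$$N_\epsilon^*\ge cK^{-m/2}\Lambda^m .$$

*In particular, for every $\delta>0$ there is $c_\delta>0$ such that $N_\epsilon^*\ge c_\delta\Lambda^m$ with probability at least $1-\delta$.*

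*Proof.* Let $M$ be a compact $m$-dimensional piece of the manifold, and put $\tau=\epsilon+K/\sqrt n\le2K\Lambda^{-2}$. We prove $N_\epsilon^*\ge c\tau^{-m/2}$. Without cuts $F$ is unbounded below, so $N_\epsilon^*\ge1$, and we may assume that $\tau$ is smaller than a suitable constant.

Take a smallest certificate and add all column permutations of its inequalities. This gives at most $k!\,N_\epsilon^*$ valid cuts. Since $Z\mathbf 1$ is fixed, we may discard trivial cuts and normalize the others by $\sum_ja_j=0$ and $\|A\|=1$.

**Step 1: every minimizer needs an almost tight cut.** For $Y\in M$, let $Z$ describe the partition of the sample by the cells $V_j(Y)$. Its weights are bounded below, so $Z\in\mathcal F$. By (3), $F(Z)\le G_n(Y)\le G_n^*+C\tau$.

Let $\bar x$ be the sample mean and $\sigma_n^2=c_0-\|\bar x\|^2$. Then

$$\sigma_n^2-F(Z)=\sum_jp_j\|y_j(Z)-\bar x\|^2 .$$

This quantity is at least $c$, because the total variance of $\mu$ exceeds $\min G$.

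Form $Z^+$ by keeping the weights and dilating the centroids about $\bar x$ by the factor $1+\theta$. This preserves the marginal and multiplies the last display by $(1+\theta)^2$. If $\theta$ is a large constant times $\tau$, then $F(Z^+)<G_n^*-\epsilon$. Thus $Z^+$ violates one of the cuts, say $\langle A,\cdot\rangle\ge b$. Since $\|Z^+-Z\|\le C\tau$,

$$\langle A,Z\rangle\le\min_{\mathcal F}\langle A,\cdot\rangle+C\tau\le\int\min_la_l\,d\mu_n+C\tau .$$

For the last inequality, put one data point in each cluster and assign the others greedily. This loses at most $C/n\le C\tau$. By the definition of $K$ we conclude that

$$\operatorname{slack}(A,Y):=\sum_j\int_{V_j(Y)}\big(a_j-\min_la_l\big)\,d\mu\le C\tau. \tag{11}$$

**Step 2: one cut is almost tight for few minimizers.** The slack is continuous on the compact set of pairs $(A,Y)$ with $A$ normalized and $Y\in M$. By rigidity, it is positive whenever two columns of $A$ coincide. For small $\tau$, (11) therefore implies $\|a_j-a_l\|\ge c$ for all $j\ne l$.

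Since the density and its support are bounded, it follows that $\mu\{|a_j-a_l|\le\sqrt\tau\}\le C\sqrt\tau$ for all $j\ne l$. Outside these strips, a point of $V_j(Y)$ at which $a_j$ is not minimal contributes at least $\sqrt\tau$ to the integrand in (11). Hence the Voronoi partition of $Y$ agrees with the partition by the smallest $a_j$, except on a set of mass $C\sqrt\tau$.

If $Y,Y'\in M$ satisfy (11) with the same $A$, their cells therefore differ in mass at most $C\sqrt\tau$. The centroids are the means of these cells, whose masses are bounded below. So $\|Y-Y'\|\le C\sqrt\tau$.

We have covered $M$ by $k!\,N_\epsilon^*$ sets of diameter at most $C\sqrt\tau$, which requires at least $c\tau^{-m/2}$ sets. The last statement of the theorem follows from (2). ∎

## 5 Examples

### 5.1 Two clusters

Let $k=2$ and let $\mu$ be rotation invariant. Put $\psi(s)=\int|\langle x,\theta\rangle-s|\,d\mu$, which does not depend on the unit vector $\theta$. Write the two centroids as $o\pm\lambda\theta$ with $\lambda\ge0$, and let $s=\langle o,\theta\rangle$. The squared distance from $x$ to the nearer centroid is $\|x-o\|^2+\lambda^2-2\lambda|\langle x,\theta\rangle-s|$. Therefore

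$$G=\int\|x\|^2d\mu+\|o-s\theta\|^2+(\lambda-\psi(s))^2+s^2-\psi(s)^2. \tag{12}$$

Consider first the uniform distribution on the unit disk. Here $\psi(0)=4/(3\pi)$. The function $\psi''$ is twice the marginal density, so it is continuous and at most $4/\pi$. Thus $\psi(s)\le\psi(0)+2s^2/\pi$, and

$$s^2-\psi(s)^2\ge-\psi(0)^2+\Big(1-\frac{28}{3\pi^2}\Big)s^2\qquad(|s|\le1).$$

The coefficient of $s^2$ is positive, and the left side vanishes for $|s|\ge1$. By (12), $\mathcal M$ is a circle on which the Hessian has nullity one. Proving that a split of $n$ random points in a disk is optimal therefore takes $n^{1/4}$ cuts, up to a factor $O(\log n)$.

To gain one more flat direction, we need $s^2-\psi(s)^2$ to be constant on an interval. Student's distribution with two degrees of freedom has this property after scaling, which is a form of a known characterization [19]. Its support is unbounded, so we modify it.

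**Proposition 5.1.** *For $k=2$ and every $d\ge1$, there is a bounded density with bounded support for which $\mathcal M$ contains a $d$-dimensional manifold.*

*Proof.* Let $f_\infty$ be the density proportional to $(1+\|x\|^2)^{-(d+2)/2}$. Its one-dimensional marginals are $\frac12(1+s^2)^{-3/2}$, and hence $\psi_\infty(s)=\sqrt{1+s^2}$.

Obtain $f_R$ by removing the mass outside the ball of radius $R$ and spreading it uniformly over the shell $R-1\le\|x\|\le R$. Let $\psi_R$ be the corresponding function.

Let $\Theta$ be uniform on the unit sphere, and put $\kappa(s)=\mathbb E|\Theta_1-s|$. This function is smooth on $(-1,1)$. A unit mass on the sphere of radius $r$ contributes $\mathbb E|r\Theta_1-s|=r\kappa(s/r)$ to $\psi(s)$. The expectation is even and convex in $r$, hence nondecreasing for $r\ge0$. So $\psi_R\le\psi_\infty$.

For $r\ge4$, the contribution and each of its $s$-derivatives are $O(r)$ on $[-2,2]$. As $f_\infty$ has a finite first moment, $\psi_\infty-\psi_R\to0$ in $C^\infty[-2,2]$ when $R\to\infty$.

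Take a smooth even function $0\le\chi\le1$ that equals one on $[-1,1]$ and is supported in $(-2,2)$. Put $\beta=\chi(\psi_\infty-\psi_R)$. Let $\phi$ be the real radial function whose Fourier transform at $\zeta$ is that of $\beta''/2$ at $\|\zeta\|$.

Since $\beta$ is even, $\hat\phi$ extends to an entire function on $\mathbb C^d$. It is $O(e^{2\|\operatorname{Im}\zeta\|})$, because $|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|\le\|\operatorname{Im}\zeta\|$. By the Paley–Wiener–Schwartz theorem, $\phi$ is supported in the ball of radius 2. Moreover $\|\phi\|_\infty\to0$ as $R\to\infty$, since $\|\hat\phi\|_1\to0$.

The marginals of $\phi$ equal $\beta''/2$. Hence $\int\phi=0$ and $\int|\langle x,\theta\rangle-s|\,\phi(x)\,dx=\beta(s)$. For large $R$, the function $f_R+\phi$ is thus a bounded probability density with bounded support, and

$$\psi=\psi_\infty-(1-\chi)(\psi_\infty-\psi_R).$$

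It follows that $s^2-\psi(s)^2\ge-1$, with equality for $|s|\le1$. By (12), all pairs $(s\pm\sqrt{1+s^2})\,\theta$ with $|s|<1$ and $\|\theta\|=1$ are minimizers. They form a $d$-dimensional manifold. ∎

### 5.2 Several clusters

**Proposition 5.2.** *For all $k\ge2$ and $d\ge9$, there is a bounded density with bounded support for which $\mathcal M$ contains a manifold of rigid minimizers of dimension at least $(k-1)(d-\sqrt{2d}-4)$.*

*Proof.* Put $q=d-4$ and $b=\lceil\sqrt{2d}\rceil\le q$. Write $x=(x',x'')\in\mathbb R^4\times\mathbb R^q$. Divide $\{1,\dots,k\}$ into $\lceil k/b\rceil$ blocks of size at most $b$, and write $i\sim j$ if $i<j$ lie in the same block. We arrange that the centroids of each block form a small simplex that can rotate freely in $\mathbb R^q$.

**Step 1: pairwise adjacent sites.** Let $v_j=(\cos t_j,\sin t_j,\cos2t_j,\sin2t_j)$ be distinct points on the trigonometric moment curve [20], and let $Y^0$ have the centroids $(v_j,0)$.

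The polynomial $(1-\cos(t-t_i))(1-\cos(t-t_j))$ is nonnegative and vanishes only at $t_i$ and $t_j$. Its coefficients give a vector $\zeta_{ij}$ for which $\langle\zeta_{ij},v_l\rangle$ is largest exactly at $l=i,j$. Scale it to norm $1/2$. The $v_l$ have equal norms, so the sites nearest to $\zeta_{ij}$ are exactly $v_i$ and $v_j$.

**Step 2: sets that enforce rigidity.** For $\gamma>0$, put

$$\Omega_j=\{x:\|x\|<1,\ \|x'-v_j\|^2+\gamma<\|x'-v_l\|^2\text{ for all }l\ne j\}.$$

We claim that for small $\gamma$, affine functions with $a_j$ minimal on $\Omega_j$ for every $j$ are either all equal or pairwise distinct.

Otherwise, normalize as in Section 4 and pass to a limit as $\gamma\to0$. This gives a normalized $A$ with $a_i=a_j$ for some $i\ne j$, and with each $a_l$ minimal on the part of $V_l(Y^0)$ in the unit ball. For any third index $l$, Step 1 shows that $a_l-a_i$ vanishes on the bisector of sites $l,i$ and on that of sites $l,j$. These hyperplanes are distinct, so $a_l=a_i$. All columns are then equal, contradicting the normalization. Fix such a small $\gamma$.

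**Step 3: a singular measure.** Let $\Theta$ be uniform on the unit sphere of $\mathbb R^q$, and let $\mu_{ij}$ be the law of $(\zeta_{ij},R\Theta)$. Let $G_0$ be the k-means objective of the finite measure

$$\mu_0=\sum_j\delta_{(v_j,0)}+R^{-6}\sum_{i\sim j}\mu_{ij}.$$

We have $G_0(Y^0)=O(R^{-4})$. For large $R$, every minimizer therefore lies, after relabelling, in

$$\mathcal U=\{Y:\|y_j-(v_j,0)\|<R^{-3/2}\text{ for all }j\}.$$

For $Y\in\mathcal U$ and large $R$, centroid $j$ is the nearest one on $\Omega_j$ and near $(v_j,0)$. Near the support of $\mu_{ij}$, the nearest centroid is $i$ or $j$.

Write $y_j=(v_j,0)+R^{-5}h_j$ and $\kappa_0=\mathbb E|\Theta_1|$. Expanding the squared distances gives, on $\mathcal U$,

$$R^{10}\big(G_0(Y)-G_0(Y^0)\big)=\sum_j\|h_j\|^2-\kappa_0\sum_{i\sim j}\|h_i''-h_j''\|+O\big(R^{-1}\|h\|+R^{-6}\|h\|^2\big).$$

As $R\to\infty$, the minimizing $h$ thus stay bounded and accumulate only at minimizers of the leading expression. For a block $I$,

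$$|I|\sum_{j\in I}\|h_j''\|^2=\Big\|\sum_{j\in I}h_j''\Big\|^2+\sum_{i<j\text{ in }I}\|h_i''-h_j''\|^2 .$$

The leading expression is therefore minimal exactly when $h'=0$ and each block forms a centred regular simplex with edge length $\kappa_0|I|/2$.

Fix $R$ so large that, at every minimizer of $G_0$ in $\mathcal U$, the vectors $(y_j'')_{j\in I}$ have rank at least $|I|-1$ for each block $I$.

**Step 4: smoothing.** Convolve $\mu_0$ with the uniform law on the ball of radius $\eta$ about the origin. Add $\eta$ times Lebesgue measure on $\bigcup_j\Omega_j$, and normalize to obtain $\mu$.

As $\eta\to0$, the objective converges locally uniformly to a positive multiple of $G_0$. Membership in $\mathcal U$ and the rank condition are open properties. For small $\eta$, the measure $\mu$ therefore has a minimizer in $\mathcal U$ that satisfies the rank condition. By Step 2, all its minimizers in $\mathcal U$ are rigid.

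On $\mathcal U$, the objective $G$ is a sum of integrals against measures invariant under orthogonal maps of $x''$, and each integral involves the centroids of one block only. Hence a separate orthogonal map of $\mathbb R^q$ may be applied to each block without changing $G$.

The orbit of a family of rank $r$ is a manifold of dimension $rq-r(r+1)/2$, which is nondecreasing for integers $r\le q$. So the orbit of our minimizer has dimension at least

$$\sum_I(|I|-1)\Big(q-\frac{|I|}2\Big)\ge(k-1)\Big(1-\frac1b\Big)\Big(q-\frac b2\Big)\ge(k-1)(q-\sqrt{2d}).\qquad∎$$

## 6 Discussion

The table collects the consequences for the shortest proof of exact optimality. Each row holds for large $n$, up to constant factors, with any prescribed probability below one. The upper bounds are achieved by the algorithm of Section 3.4.

| Distribution | Lower bound on $N_0^*$ | Upper bound on $N_0^*$ |
|---|---|---|
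| Continuous Hessian, nonsingular on $\mathcal M$ | – | $\log n$ |
| Uniform on a disk, $k=2$ | $n^{1/4}$ | $n^{1/4}\log n$ |
| Worst density, $k=2$ | $n^{d/4}$ | $n^{d/4}\log n$ |
| Worst density, any $k$ | $n^{(k-1)(d-\sqrt{2d}-4)/4}$ | $n^{(k-1)d/4}\log n$ |

As long as the population Hessian is nonsingular, overlap between the clusters affects only the constant in the logarithmic bound. This agrees qualitatively with the slow growth in $n$ reported in [1], although the Gaussian data used there fall outside our assumption of bounded support. When the degeneracy equals the dimension in Theorem 4.1, no other choice of valid cuts can improve on the gradient cuts by more than a logarithmic factor.

We have counted cuts, and have not estimated the cost of the concave subproblems or the dependence of the constants on $k$ and $d$. It remains open whether the logarithm is needed for $m\ge1$, and what the exact worst exponent is for $k\ge3$.
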